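# Eight Levels Against Mode Collapse: Sharp Long-Window Bounds for the Standardised Signature Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

SigTPP trains a generator of event sequences by matching the expected signature of their interarrival embedding, with each coordinate divided by its standard deviation under the data. We determine how strongly the resulting squared loss penalises mode collapse at a fixed degree $M$ on a long window $[0,T]$. The data come from a class of Poisson cluster processes that contains the homogeneous Poisson and subcritical exponential Hawkes processes. We call a generator collapsed if the running integral of its embedded path has variance at most $\sqrt T$, compared with order $T$ for the data. The smallest loss of a collapsed generator has order $T^{-1}$ for $M=4,5,6$, order $T^{-2/3}$ for $M=7$, and order $1$ for every $M\ge8$. Up to degree $7$, these orders are attained by a law on eight sequences that differ only in their last event. The expected minibatch loss prefers this law to the true one until the batch size reaches the reciprocal order. For Poisson data, overdispersion has no such critical degree: at every fixed $M\ge4$, the variance of the event count can be doubled at a loss of order $T^{-1}$.

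## 1 Introduction

Cariou-Kotlarek and Lampos [1] lift a realisation of a Temporal Point Process (TPP) to a continuous path by interpolating its interarrival times. Their model, SigTPP, matches the truncated expected signature of this path. One motivation is that pointwise errors reward underdispersed predictions, which a loss on whole trajectories should penalise. They train with standardised coordinates at degree $8$ and evaluate with unscaled coordinates at degree $3$.

The guarantee behind this loss is qualitative: under a determinacy condition, distinct laws are separated at some degree. The authors leave open which degree a given process requires. For variability, one might expect degree $4$ to suffice, since it determines the variance of the integral of the embedded path. A training loss must, however, make the discrepancy comparable to its own sampling noise. We show that on long windows this happens for collapse exactly from degree $8$.

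Our contributions concern the fixed-horizon embedding, a fixed degree, and large $T$.

1. For Poisson cluster data with exponentially decaying cluster lengths and a positive proportion of singleton clusters, we find the exact order of the smallest loss of a collapsed generator at every degree $M\ge4$. The orders are the same for the whole class (Section 4.1).
2. For Poisson data, we show that at every fixed degree the count variance can be inflated by any factor $o(\sqrt T)$ while the loss tends to zero (Section 4.2).
3. We find the order of the batch size at which the training objective stops preferring collapse. We also show that reweighting individual coordinates cannot remove either example, whereas one additional feature does (Section 4.3).

## 2 Related Work

Expected signatures characterise path laws after a suitable normalisation [2] and have been used to train generators of time series [3]. The embedding and the standardised objective studied here are those of [1]. The closest work on the sensitivity of such discrepancies is by Alden, Horvath and Issa [4], who exhibit low-power signature tests numerically and improve them by weighting the levels. Andrès, Boumezoued and Jourdain [5] rescale individual coordinates for the same purpose. We prove matching upper and lower bounds, with examples that persist under every such reweighting. Schenck [6] and Huber [7] bound the error of estimating an expected signature from dependent data, and Kifer [8] proves invariance principles for iterated integrals of stationary processes. Our problem requires in addition identifying the coordinates whose leading fluctuations cancel, and optimising over generators with no mixing assumption.

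Several tools are borrowed. The expansion in Appendix A is Hoeffding's decomposition [9], and its moment bound uses the standard isolated-point argument for weakly dependent variables. The greedy construction in Appendix B is a form of herding [10]. That a minibatch loss can have the wrong minimiser is well known [11]. The symmetric perturbation in Section 4.2 is the one behind slow rates in mixture estimation [12].

## 3 Preliminaries

**Interarrival Embedding [1].** Let $\mathcal N$ be the set of finite event sequences $0<t_1<\dots<t_m<T$. Put $t_0=0$, $t_{m+1}=T$, $\tau_0=0$ and $\tau_i=t_i-t_{i-1}$. The embedded path $X$ is the piecewise-linear function with $X_{t_i}=\tau_i$ for $0\le i\le m+1$. Thus $0\le X\le T$, and $X_T$ is the time since the last event. A *generator* is any probability law $Q$ on $\mathcal N$.

**Signature Coordinates.** A word $w$ in the letters $\mathtt t,\mathtt x$ indexes an iterated integral $S_w$ of $s\mapsto(s,X_s)$, with the first letter at the earliest time. For example, $S_{\mathtt{xt}}=\int_0^TX_s\,ds$. We write $|w|$ for the length of $w$.

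**Definition 1 (Cluster Data).** Immigrants arrive as a homogeneous Poisson process on $(0,\infty)$. An immigrant at time $s$ produces the events $s+\mathcal K$, where $\mathcal K$ is an independent copy of a random finite subset of $[0,\infty)$ containing $0$. We assume that $\max\mathcal K$ has a finite exponential moment and that $\mathbb P(\mathcal K=\{0\})>0$. The data law $P$ is the law of the events in $(0,T)$.

The Poisson process is the case $\mathcal K=\{0\}$. A Hawkes process with kernel $\alpha\beta e^{-\beta t}$, $\alpha<1$, and empty initial history is also covered, through its cluster representation [13]. Its clusters are singletons with probability $e^{-\alpha}$, and $\mathbb E\sum_{s\in\mathcal K}e^{\theta s}=\sum_{n\ge0}(\alpha\beta/(\beta-\theta))^n$ is finite for small $\theta>0$.

**Definition 2 (Standardised Loss).** Let $\mu_w$ and $\sigma_w^2$ be the mean and variance of $S_w$ under $P$. Set
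$$
\mathcal L_M(Q)=\sum_{|w|\le M,\ \sigma_w>0}\frac{(\mathbb E_QS_w-\mu_w)^2}{\sigma_w^2}.
$$
This is the population form of the objective in [1, Algorithm 2]. Words without $\mathtt x$ give constant coordinates and do not appear in the sum.

Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the data process and the degree. They never depend on $T$ or $Q$. All statements are for sufficiently large $T$.

## 4 Dispersion under the Signature Loss

### 4.1 The Critical Degree for Collapse

**Definition 3 (Collapsed Generator).** The dispersion of $Q$ is
$$
\mathcal V(Q)=\sup_{t\le T}\operatorname{Var}_Q\Big(\int_0^tX_s\,ds\Big).
$$
We call $Q$ *collapsed* if $\mathcal V(Q)\le\sqrt T$.

The data have $\mathcal V(P)\asymp T$ (Appendix A.1). Define
$$
\omega_M(T)=\begin{cases}T^{-1},&M=4,5,6,\\ T^{-2/3},&M=7,\\ 1,&M\ge8.\end{cases}
$$

**Theorem 4 (Cost of Collapse, proofs in Appendix B).** *Let $P$ be as in Definition 1 and fix $M\ge4$.*

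1. ***Lower bound.*** *Every collapsed generator satisfies $\mathcal L_M(Q)\ge c\,\omega_M(T)$. For $M\ne7$, it suffices that $\mathcal V(Q)\le cT$.*
2. ***Attainment.*** *Some collapsed generator satisfies $\mathcal L_M(Q)\le C\,\omega_M(T)$. A single law $Q_T$ does so for all $4\le M\le7$. It is supported on eight sequences that share every event except the last, and $\mathcal V(Q_T)=O(1)$.*

The law $Q_T$ is far from Poisson data in the counting-path metric $\int_0^T|\eta_t-\xi_t|\,dt$ of [1]. Its eight sequences are within $O(1)$ of one another, while a Poisson path has mean distance at least $cT^{3/2}$ from any fixed path. The Wasserstein distance is therefore at least $cT^{3/2}$, the order of the distance between two independent data samples.

The three regimes arise as follows. For most words ending in $\mathtt t$, the standard deviation is $T^{-1/2}$ times the natural size of the coordinate. The dispersion affects the mean only at relative order $T^{-1}$. The first words with smaller noise have length $6$, but one deterministic oscillation can reproduce their mean. At length $7$, a Legendre inequality forces this oscillation towards the ends of the window. Positivity of $X$ limits how narrow it can be, which gives the exponent $2/3$. At length $8$, the low-noise words span a $2\times2$ determinant of linear statistics. Its mean cannot be matched together with the means of its entries unless those entries fluctuate.

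### 4.2 Overdispersion at Every Fixed Degree

**Theorem 5 (Cost of Overdispersion, proof in Appendix C).** *Let $P$ be the unit-rate Poisson law, and let $Q^\varepsilon$ be the equal mixture of the Poisson laws with rates $1-\varepsilon$ and $1+\varepsilon$. For every fixed $M\ge4$, uniformly over $T^{-1/2}\le\varepsilon\le1/4$,*
$$
\mathcal L_M(Q^\varepsilon)\asymp\varepsilon^4T .
$$

The event count has variance $T(1+\varepsilon^2T)$ under $Q^\varepsilon$. Taking $\varepsilon=T^{-1/2}$ doubles it at a loss of order $1/T$. The loss tends to zero whenever the inflation factor is $o(\sqrt T)$.

### 4.3 Consequences for Optimisation and Evaluation

**Batch size.** Training replaces $\mathbb E_QS_w$ by an average over $B$ independent generated sequences. The expected loss becomes
$$
\mathcal L_M^B(Q)=\mathcal L_M(Q)+\frac1B\sum_{|w|\le M,\ \sigma_w>0}\frac{\operatorname{Var}_QS_w}{\sigma_w^2}.
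$$

**Corollary 6 (Critical Batch Size, proof in Appendix B.5).** *Let $P$ be as in Definition 1 and fix $M\ge4$. If $B\ge C/\omega_M(T)$, then $\mathcal L_M^B(P)<\mathcal L_M^B(Q)$ for every collapsed $Q$. If $M\le7$ and $B\le c/\omega_M(T)$, then $\mathcal L_M^B(Q_T)<\mathcal L_M^B(P)$.*

**Other weightings.** Let $Q=Q_T$ with $M\le7$, or let $Q=Q^\varepsilon$ in the setting of Theorem 5. For arbitrary weights $\nu_w\ge0$, which may depend on $T$,
$$
\sum_{|w|\le M}\nu_w(\mathbb E_QS_w-\mu_w)^2\le\mathcal L_M(Q)\sum_{|w|\le M}\nu_w\sigma_w^2 .
$$
An average of $n$ true samples has expected weighted squared error $n^{-1}\sum\nu_w\sigma_w^2$. The discrepancy of $Q$ is below this sampling error whenever $n<1/\mathcal L_M(Q)$, whatever the weights. This includes the unscaled degree-$3$ evaluation metric of [1], since $\mathcal L_3\le\mathcal L_4$.

**A repair.** A centred square of $S_{\mathtt{xt}}$ is a linear function of the degree-$4$ signature. Adding it as a separately standardised feature gives both examples a loss bounded away from zero (Remark S6).

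## 5 Conclusion

For the cluster data of Definition 1, degree $8$ is the first at which the standardised signature loss penalises collapse uniformly over long windows. For Poisson data, no fixed degree does the same for overdispersion. In both examples the relevant information is already present at degree $4$, but using it requires combining coordinates before scaling them. Appendix D sets out the scope of these results.

# Appendix

## A The Signature on a Long Window

### A.1 Estimates for the Embedded Path

Extending the immigrants to the whole line gives a stationary point process. Let $\bar X$ be its interarrival interpolant, $\pi$ the law of $\bar X_0$, and $\rho$ the law of the time elapsed at $0$ since the last event. Both laws live on $(0,\infty)$.

The number of clusters meeting a bounded interval is Poisson with finite mean, so the interval is empty with positive probability. Hence $\rho$ has unbounded support. So does $\pi$, because $\bar X_0$ is at least the elapsed time.

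For integers $b\ge1$ and polynomials $g$, put
$$
m_b=\int z^b\,d\pi,\qquad Y_b(s)=X_s^b-m_b,\qquad Z_b(u)=T^{-1/2}\int_0^{uT}Y_b(s)\,ds,
$$
$$
\Gamma(g)=\int_{\mathbb R}\operatorname{Cov}\big(g(\bar X_0),g(\bar X_s)\big)\,ds .
$$
Write $Z=Z_1$ and $\varsigma^2=\Gamma(z\mapsto z)$. A *centred integral of order $r$* is a quantity
$$
J=\int_{0<s_1<\dots<s_r<T}p(s_1/T,\dots,s_r/T)\,Y_{b_1}(s_1)\cdots Y_{b_r}(s_r)\,ds,
$$
where $p$ is a polynomial that does not depend on $T$.

**Lemma S1 (Long-Window Estimates).** *The following hold under $P$.*

1. *For $j\ge0$, $\mathbb EX_T^j=\int y^j\,d\rho+O(e^{-cT})$. A centred integral of order $r$ satisfies $\|J\|_{L^2}=O(T^{r/2})$. If $r=1$, then $\mathbb E[X_T^jJ]=O(1)$.*
2. *For every polynomial $\kappa$,*
$$
\mathbb E\iint_{0<u<v<1}\kappa(u,v)\,dZ(u)\,dZ(v)=\frac{\varsigma^2}2\int_0^1\kappa(u,u)\,du+O(T^{-1}).
$$
*In particular, $\operatorname{Var}S_{\mathtt{xt}}=\varsigma^2T+O(1)$.*
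3. *$\Gamma(g)>0$ for every nonconstant polynomial $g$.*
4. *$(X_T,Z_1,\dots,Z_6)$ converges in law on $\mathbb R\times C([0,1],\mathbb R^6)$. The limit consists of a variable with law $\rho$ and an independent Brownian motion whose covariance form is $\Gamma$.*

*Proof.* *Locality.* Both $X_s$ and $\bar X_s$ are at most the distance from the second immigrant before $s$ to the first after $s$, counted on the whole line. They therefore have uniform exponential tails.

For $d\ge1$, the following hold outside an event of probability $Ce^{-cd}$: there are at least two immigrants in $[s-d/2,s]$, there is at least one in $[s,s+d/2]$, and no cluster born before $s-d$ reaches $s-d/2$.

Let $X_s^{(d)}$ be $X_s$ computed from the clusters born in $[s-d,s+d]$ only, and capped at $d$. When the three conditions hold, $X_s=X_s^{(d)}$. This value also equals $\bar X_s$ if $d\le s\le T-d$, and equals the stationary elapsed time if $s=T\ge d$. By Hölder's inequality, these replacements change any fixed power by $O(e^{-cd})$ in any fixed $L^p$. Variables $X_s^{(d)}$ with non-overlapping windows are independent.

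*Part 1.* The claim for $\mathbb EX_T^j$ follows at once. Given times $s_1,\dots,s_n$, let $D$ be the largest distance from one of them to the set formed by the others and $\{0,T\}$. Locality with $d=D/2$ separates that factor, whose mean is $O(e^{-cD})$. Thus
$$
\Big|\mathbb E\Big[X_T^j\prod_{i=1}^nY_{b_i}(s_i)\Big]\Big|\le Ce^{-cD}. \tag{S1}
$$
Integrating the case $n=1$ gives the last claim.

For $n=2r$ and $D\le d$, link two times when they are within distance $d$. Each linked group either has at least two members or is a single time within $d$ of the boundary. At most $r$ groups can therefore be placed freely, and $\{D\le d\}$ has volume at most $CT^r(1+d)^{2r}$. Summing (S1) over integer $d$ gives $\mathbb EJ^2=O(T^r)$.

*Part 2.* For $s<s'$, the covariances of $X$ and of $\bar X$ at $(s,s')$ are both $O(e^{-c(s'-s)})$. Their difference is also $O(e^{-c\min(s,T-s')})$, so its absolute integral is $O(1)$. By (S1), the product $\mathbb EY_1(s)\,\mathbb EY_1(s')$ also has absolute integral $O(1)$. The stationary covariance, integrated against $\kappa(s/T,s'/T)$ over $s<s'$, gives $\frac12\varsigma^2T\int_0^1\kappa(u,u)\,du+O(1)$. Divide by $T$.

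*Part 3.* The singleton clusters form a Poisson process independent of the other clusters. Call $[j,j+1)$ *good* if it contains exactly five events, all of them singleton clusters. Condition on everything except the position of the third event in each good interval. These positions are then independent, and each is uniform between its neighbours.

Let $a,b,\ell-b,a'$ be the four gaps between the events of a good interval. The part of $\int g(\bar X)$ affected by its third event is
$$
h(a,b)+h(b,\ell-b)+h(\ell-b,a'),\qquad h(a,b)=b\int_0^1g\big(a+u(b-a)\big)\,du .
$$
If this polynomial did not depend on $b$, neither would $\partial_ah(a,b)$. But $\partial_ah$ equals $0$ at $b=0$ and $ag'(a)/2$ at $b=a$. Each unit interval therefore contributes the same positive expected conditional variance. Hence $\operatorname{Var}\int_0^ng(\bar X)\ge cn$, and $\Gamma(g)>0$.

*Part 4.* Outside an event of probability $Ce^{-cd}$, the paths $(\bar X_s)_{s\le0}$ and $(\bar X_s)_{s\ge2d}$ are functions of the clusters born before and after $d$, respectively. So $\bar X$ is strongly mixing at an exponential rate.

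A centred stationary sequence in $\mathbb R^n$ with all moments finite and exponentially decaying strong mixing coefficients satisfies Donsker's invariance principle with its long-run covariance [14]. Apply this to the integrals of $(\bar X^b-m_b)_{b\le6}$ over unit intervals.

Finally, take $d=T^{1/4}$. With probability tending to one, $X=\bar X$ on $[d,T-2d]$, this stretch is a function of the clusters born before $T-d$, and $X_T=X_T^{(d)}$. The two omitted stretches contribute $O(d/\sqrt T)$ to $Z_b$ in $L^1$. This gives joint convergence and independence. ∎

### A.2 Expansion of a Coordinate

Write $w=\mathtt x^{a_0}\mathtt t\,\mathtt x^{a_1}\cdots\mathtt t\,\mathtt x^{a_k}$, so that $k$ is the number of letters $\mathtt t$. Integrating each run of $\mathtt x$ gives
$$
S_w=\int_{0<s_1<\dots<s_k<T}K_w(X_{s_1},\dots,X_{s_k};X_T)\,ds,\qquad K_w(z;y)=\prod_{i=0}^k\frac{(z_{i+1}-z_i)^{a_i}}{a_i!},
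$$
where $z_0=0$ and $z_{k+1}=y$. Let $g_0(y)$ be the mean of $K_w$ when the *free* variables $z_1,\dots,z_k$ are independent with law $\pi$. Let $g_i(z;y)$ be its conditional mean given $z_i=z$.

Expand $K_w$ in monomials and substitute $X_s^b=m_b+Y_b(s)$. After integrating out the times that carry constants, we obtain
$$
S_w=\frac{T^k}{k!}\,g_0(X_T)+\sum_{r=1}^kT^{k-r}R_r. \tag{S2}
$$
Each $R_r$ is a finite sum of terms $X_T^jJ$, where $J$ is a centred integral of order $r$ with $\deg p\le k-r$ and $b_i\le|w|-k$. The first is
$$
R_1=\int_0^T\sum_{i=1}^k\beta_i(s/T)\big[g_i(X_s;X_T)-g_0(X_T)\big]ds,\qquad\beta_i(u)=\frac{u^{i-1}(1-u)^{k-i}}{(i-1)!\,(k-i)!}.
$$

Call $w$ *quadratic* if $w=\mathtt t^a\mathtt x\,\mathtt t^b\mathtt x\,\mathtt t^{a'}$ with $a,a'\ge1$ and $b\ge2$. The shortest quadratic word is $\mathtt{txttxt}$.

**Lemma S2 (Classification of Short Words).** *Suppose that $w$ contains $\mathtt x$, has length at most $7$, and is not quadratic. Then $g_0$ is nonconstant, or some $g_i(z;y)$ with $i\ge1$ has positive degree in $z$.*

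*Proof.* The case $k=0$ is clear, so let $k\ge1$. Join $i$ to $i+1$ when $a_i>0$. The kernel factorises over the connected components that contain an edge. These components use disjoint subwords of $w$, and each contains a free variable.

*Step 1: every component has a free variable given which its conditional mean has positive degree.* Suppose first that the component has at most three free variables. Choose one with at most one other free variable on each side. The conditional mean is the product of a left factor and a right factor. A side without an edge contributes $1$. A side whose adjacent edge has exponent $b$ contributes a polynomial of degree $b$, with leading coefficient of the form $\pm1$, $\pm m_{b'}$ or $\pm\int(y-z)^{b'}d\pi(z)$. None of these vanishes identically.

The only possible component with four or more free variables is $\mathtt{txtxtxt}$. Its conditional mean given $z_1$ is affine, with slope $\operatorname{Var}\pi>0$.

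*Step 2: components with mean zero.* If at most one component has identically zero mean, apply Step 1 to that component, or to any component if there is none. The other means are nonzero polynomials in $y$, so the lemma follows.

Otherwise, there are two components with mean zero, and neither touches both ends of the word. Up to positive constants, the means of the possible components of length at most $4$ are:

| Component | Mean |
|---|---|
| $\mathtt x^b\mathtt t$ | $m_b$ |
| $\mathtt t\,\mathtt x^b$ | a monic polynomial in $y$ |
| $\mathtt{txt}$ | $0$ |
| $\mathtt{txxt}$ | $2\operatorname{Var}\pi$ |
| $\mathtt{xtxt}$, $\mathtt{txtx}$ | $-\operatorname{Var}\pi$ |

Both components therefore have length at least $3$, hence at most $4$, and both equal $\mathtt{txt}$. A remaining letter belongs to no component and must be $\mathtt t$. So $w$ is quadratic, a contradiction. ∎

### A.3 Quadratic Coordinates

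Let $\kappa$ be a polynomial and let $f\in C^1[0,1]$ satisfy $f(0)=0$. Two integrations by parts give
$$
\begin{aligned}
\iint_{u<v}\kappa\,df(u)\,df(v)={}&\tfrac12\kappa(1,1)f(1)^2-f(1)\int_0^1\kappa_u(u,1)f(u)\,du\\
&+\tfrac12\int_0^1(\kappa_u-\kappa_v)(u,u)f(u)^2\,du+\iint_{u<v}\kappa_{uv}f(u)f(v)\,du\,dv .
\end{aligned}\tag{S3}
$$
This quadratic form is therefore bounded for the norm $\big(f(1)^2+\int f^2\big)^{1/2}$, and it extends to continuous $f$.

For a polynomial $p$, define
$$
G_p=u(1-v)(v-u)^2p(u,v),\qquad q[p](f)=\iint_{u<v}\partial_u\partial_vG_p\,df(u)\,df(v).
$$
A quadratic word satisfies $S_w=T^k\iint_{s<s'}G_{p_w}(s/T,s'/T)\,dX_s\,dX_{s'}$, where
$$
p_w=\frac{u^{a-1}(v-u)^{b-2}(1-v)^{a'-1}}{a!\,b!\,a'!}.
$$
Write $dX=dY_1$ and integrate by parts in both variables. There are no boundary terms, since $G_p$ vanishes at $u=0$, at $v=1$, and to second order on the diagonal. Together with Lemma S1(2), this gives
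$$
S_w=T^{k-1}q[p_w](Z),\qquad\mathbb E_P\,q[p](Z)=-\varsigma^2\int_0^1u(1-u)p(u,u)\,du+O(T^{-1}). \tag{S4}
$$
The functions $u$, $v-u$ and $1-v$ are barycentric coordinates on the triangle. Hence the $p_w$ with $|w|=6+n$ span all polynomials of degree at most $n$.

Let $q_0,q_1,q_2$ be the forms for $p=1$, $p=(u+v-1)/2$ and $p=v-u$. By (S4), their means under $P$ are $-\varsigma^2/6$, $0$ and $0$, up to $O(T^{-1})$.

**Lemma S3 (The Forms up to Degree Seven).** *Let $f\in C^1[0,1]$ satisfy $f(0)=f(1)=\int_0^1f=0$, and put $U(u)=\int_0^uf$. Then*
$$
q_0(f)=-3\int f^2,\qquad q_1(f)=-3\int(u-\tfrac12)f^2,\qquad q_2(f)=6\int u(1-u)f^2-36\int U^2 .
$$

*Proof.* Put $\zeta=(u+v-1)/2$, $d=v-u$ and $\gamma=\frac14-\zeta^2$. Then
$$
u(1-v)=\gamma-\tfrac12d+\tfrac14d^2,\qquad\partial_u\partial_v=\tfrac14\partial_\zeta^2-\partial_d^2,\qquad\tfrac12(\partial_u-\partial_v)=-\partial_d .
$$
For $\kappa=\partial_u\partial_vG_p$, differentiation gives the following.

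| $p$ | $\kappa$ | $-\partial_d\kappa$ at $d=0$ | $\kappa_{uv}$ |
|---|---|---|---|
| $1$ | $-2\gamma+3d-\frac72d^2$ | $-3$ | $8$ |
| $\zeta$ | $\zeta(-2\gamma+3d-\frac92d^2)$ | $-3\zeta$ | $12\zeta$ |
| $d$ | $-6\gamma d+6d^2-\frac{11}2d^3$ | $6\gamma$ | $36d-12$ |

Substitute into (S3). Since $\int f=0$, the symmetric kernels $1$ and $\zeta$ contribute nothing to the double integral. Also, $\iint_{u<v}(v-u)f(u)f(v)=-\int U^2$. ∎

### A.4 Means and Variances

**Proposition S4 (Orders of the Coordinates).** *Let $w$ contain $\mathtt x$ and have $k$ letters $\mathtt t$.*

1. *$\mu_w=\frac{T^k}{k!}\int g_0\,d\rho+O(T^{k-1})$, and $\liminf_{T\to\infty}T^{-2k}\sigma_w^2\ge\operatorname{Var}_\rho(g_0)/k!^2$.*
2. *If $w$ ends in $\mathtt t$, then $\sigma_w\le CT^{k-1/2}$.*
3. *If $|w|\le7$ and $w$ is not quadratic, then $\sigma_w\ge cT^{k-1/2}$.*
4. *If $w$ is quadratic, then $\sigma_w\asymp T^{k-1}$.*

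*Proof.* We use the fact that variance is lower semicontinuous under convergence in law. Parts 1 and 2 follow from (S2) and Lemma S1, since $X_T$ does not appear when $w$ ends in $\mathtt t$.

*Part 3.* If $g_0$ is nonconstant, Part 1 applies because $\rho$ has infinite support. Otherwise,
$$
T^{1/2-k}\big(S_w-T^kg_0/k!\big)=T^{-1/2}R_1+o(1)\quad\text{in probability}.
$$
After an integration by parts, $T^{-1/2}R_1$ is a continuous function of $(X_T,Z_1,\dots,Z_6)$. Given the terminal value $y$, its limit is Gaussian with variance
$$
\int_0^1\Gamma\Big(\sum_i\beta_i(u)\,g_i(\cdot\,;y)\Big)\,du .
$$
The $\beta_i$ are linearly independent. By Lemmas S2 and S1(3), this variance is positive for all but finitely many $y$. The limit is therefore nonconstant.

*Part 4.* The variable $Tq[p_w](Z)$ is a centred integral of order $2$, which gives the upper bound. The form $q[p_w]$ is continuous, and it is nonzero because $\partial_u\partial_vG_{p_w}\not\equiv0$. Wiener measure has full support, so the limit in law of $q[p_w](Z)$ is nonconstant. This gives the lower bound. ∎

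**Corollary S5 (Statistics Controlled by the Loss).** *Let $M\in\{7,8\}$, let $Q$ be any generator, and put $\epsilon=\mathcal L_M(Q)^{1/2}+T^{-1/2}$. For $0\le j\le4$ and any fixed $p$ of degree at most $M-6$,*
$$
\mathbb E_Q\int_0^1u^j\,dZ=O(\epsilon),\qquad\mathbb E_Q\,q[p](Z)=-\varsigma^2\int_0^1u(1-u)p(u,u)\,du+O(\epsilon).
$$

*Proof.* Every coordinate used below has $\sigma_w>0$, so $|\mathbb E_QS_w-\mu_w|\le\sigma_w\mathcal L_M(Q)^{1/2}$. The first claim follows from Proposition S4(2), Lemma S1(1), and the identity
$$
\int_0^Ts^jX_s\,ds=j!\sum_{i=0}^jS_{\mathtt t^i\mathtt x\mathtt t^{j+1-i}} .
$$
The second follows from (S4), Proposition S4(4), and the spanning property of the $p_w$. ∎

## B Proofs of Theorem 4 and Corollary 6

The loss is nondecreasing in $M$. It therefore suffices to prove the lower bounds at degrees $4$, $7$ and $8$.

### B.1 The Lower Bound at Degree Four

Put $A=S_{\mathtt{xt}}$, so that $A^2=2S_{\mathtt{xtxt}}+4S_{\mathtt{xxtt}}$. By Proposition S4, passing from $P$ to $Q$ changes the mean of $A$ by $O(T^{1/2}\mathcal L_4^{1/2})$ and the mean of $A^2$ by $O(T^{3/2}\mathcal L_4^{1/2})$. Since $\mathbb E_PA=O(T)$,
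$$
|\operatorname{Var}_QA-\operatorname{Var}_PA|\le C\big(T^{3/2}\mathcal L_4(Q)^{1/2}+T\mathcal L_4(Q)\big). \tag{S5}
$$
If $\mathcal V(Q)\le\varsigma^2T/2$, the left side is at least $cT$. Hence $\mathcal L_4(Q)\ge c/T$. ∎

**Remark S6 (One Additional Feature).** The feature $(A-m_1T)^2$ is a nonconstant centred integral of order $2$, so its standard deviation is $O(T)$. Let $\mathcal L'$ be $\mathcal L_4$ plus the squared standardised discrepancy of this feature. The same argument, applied to $A-m_1T$, bounds the left side of (S5) by $CT(\sqrt{\mathcal L'}+\mathcal L')$. Thus $\mathcal L'\ge c$ for every collapsed generator. By (S9) below, the same holds for the mixtures of Theorem 5.

### B.2 The Lower Bound at Degree Seven

**Lemma S7 (Concentration near the Endpoints).** *Let $f\in C^1[0,1]$ satisfy $f(0)=f(1)=0$ and $f'\ge-\Lambda$, where $\Lambda>0$. Put $I=\int u(1-u)f^2$. Then $\int f^2\le C\Lambda^{1/2}I^{3/4}$ with an absolute constant $C$.*

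*Proof.* Let $h=\max|f|$, which we may assume positive. The slope bound gives an interval of length $h/(2\Lambda)$ on which $|f|\ge h/2$. It lies to the right of a point where $f=h$, or to the left of a point where $f=-h$. The boundary values ensure that it fits inside $[0,1]$.

The weight $u(1-u)$ has integral at least $\ell^2/6$ over any subinterval of length $\ell$. Hence $I\ge h^4/(96\Lambda^2)$.

For $\delta\le1/2$, splitting at $\delta$ and $1-\delta$ gives $\int f^2\le2\delta h^2+2I/\delta$. Since $I\le h^2/6$, we may take $\delta=\sqrt I/h$. Then $\int f^2\le4h\sqrt I\le C\Lambda^{1/2}I^{3/4}$. ∎

Let $Q$ be collapsed and put $\epsilon=\mathcal L_7(Q)^{1/2}+T^{-1/2}$. We may assume that $\epsilon$ is below a small constant, since otherwise the lower bound already holds.

*Step 1: passing to the mean path.* Let $\bar Z=\mathbb E_QZ$. We have $\sup_u\operatorname{Var}_QZ(u)\le T^{-1/2}$, so (S3) gives
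$$
\mathbb E_Q\,q_i(Z)-q_i(\bar Z)=\mathbb E_Q\,q_i(Z-\bar Z)=O(T^{-1/2}).
$$
By Corollary S5, $q_0(\bar Z)=-\varsigma^2/6+O(\epsilon)$ and $q_2(\bar Z)=O(\epsilon)$.

*Step 2: removing the low moments.* Let $R(0)=0$, and let $R'$ be the $L^2$ projection of $\bar Z'$ onto polynomials of degree at most $4$. By Corollary S5, the coefficients of $R$ are $O(\epsilon)$. Put
$$
f=\bar Z-R,\qquad U(u)=\int_0^uf,\qquad I=\int u(1-u)f^2 .
$$
Integration by parts shows that $f$ and $U$ vanish at both endpoints, and that $U$ is orthogonal to polynomials of degree at most $2$.

The operator $-\frac d{du}\,u(1-u)\frac d{du}$ has the shifted Legendre polynomials as eigenfunctions, with eigenvalues $n(n+1)$ [15]. Only $n\ge3$ occurs in $U$, so $I\ge12\int U^2$. Lemma S3 now gives $q_2(f)\ge3I$.

*Step 3: bounding $I$ from above.* The cross term in $q_i(f+R)$ has the form $\int f'\psi=\int U\psi''$, where $\psi$ is a polynomial of bounded degree with coefficients $O(\epsilon)$. Hence
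$$
q_i(\bar Z)=q_i(f)+O(\epsilon\sqrt I+\epsilon^2).
$$
For $i=2$, this gives $3I\le C\epsilon(1+\sqrt I)$, so $I\le C\epsilon$. For $i=0$, it gives $\int f^2=\varsigma^2/18+O(\epsilon)\ge c$.

*Step 4: bounding $I$ from below.* Since $X\ge0$, we have $\bar Z'\ge-m_1\sqrt T$, and so $f'\ge-C\sqrt T$. Lemma S7 gives $c\le CT^{1/4}I^{3/4}$, that is, $I\ge cT^{-1/3}$. Therefore $\epsilon\ge cT^{-1/3}$, and $\mathcal L_7(Q)\ge cT^{-2/3}$. ∎

### B.3 Degree Eight and Above

Let $\phi_j(u)=u^j(1-u)$ and $L_j=\int_0^1\phi_j'\,dZ$ for $j=1,2,3$. We have
$$
\phi_1(u)\phi_3(v)+\phi_3(u)\phi_1(v)-2\phi_2(u)\phi_2(v)=uv(1-u)(1-v)(v-u)^2 .
$$
Consequently, for every event sequence,
$$
L_1L_3-L_2^2=q[v(1-u)](Z). \tag{S6}
$$
Put $\epsilon=\mathcal L_8(Q)^{1/2}+T^{-1/2}$. By Corollary S5, the right side of (S6) has $Q$-mean $-\varsigma^2/30+O(\epsilon)$, and $\mathbb E_QL_j=O(\epsilon)$. Integration by parts gives $\operatorname{Var}_QL_j\le C\mathcal V(Q)/T$. Since $|L_1L_3-L_2^2|\le\sum_jL_j^2$,
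$$
\varsigma^2/30\le C\big(\epsilon+\epsilon^2+\mathcal V(Q)/T\big).
$$
If $\mathcal V(Q)\le cT$ with $c$ small, then $\epsilon$, and hence $\mathcal L_8(Q)$, is bounded below by a positive constant.

For attainment, let $D_M\le2^{M+1}$ be the number of terms in $\mathcal L_M$. If $\eta$ is drawn from $P$, the point mass at $\eta$ has expected loss $D_M$. Some point mass therefore has loss at most $D_M$, and its dispersion is zero. ∎

### B.4 The Eight Sequences

**Lemma S8 (Steering).** *There is $\alpha>0$ with the following property. For every $\alpha$-Lipschitz function $F$ on $[0,\infty)$ with $F(0)=0$, there is an infinite event sequence with gaps in a fixed finite subset of $(0,\infty)$ such that*
$$
\Big|\int_0^tY_b(s)\,ds-\mathbf 1_{\{b=1\}}F(t)\Big|\le C\qquad(t\ge0,\ 1\le b\le6). \tag{S7}
$$
*Neither the set of gaps nor $C$ depends on $F$.*

*Proof.* Let $\mathbf v(z)=(z^b-m_b)_{b\le6}$. For a unit vector $\theta$, the polynomial $\langle\theta,\mathbf v\rangle$ is nonconstant and has $\pi$-mean zero. Since $\pi$ has infinite support, it is negative at some $z>0$. By compactness of the sphere, there are a finite set $\mathcal Z\subset(0,\infty)$ and $\alpha>0$ such that $\min_{z\in\mathcal Z}\langle\theta,\mathbf v(z)\rangle\le-3\alpha$ for every $\theta$.

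A *block of type $z$* consists of $n$ gaps equal to $z$. On such a block, $X=z$ except during the first gap. The integral of $\mathbf v(X)$ over the block is therefore $nz\,\mathbf v(z)$, up to an error bounded independently of $n$ and of the preceding type. Fix $n$ so that this error has norm at most $\alpha nz$ for all $z\in\mathcal Z$.

Let $H(t)\in\mathbb R^6$ be the vector of differences in (S7). At the start of each block, choose a minimising type for $\theta=H/|H|$, or any type if $H=0$. The increment $\Delta$ of $H$ over the block satisfies $|\Delta|\le C$ and $\langle H,\Delta\rangle\le-\alpha nz|H|$. Thus
$$
|H+\Delta|^2\le|H|^2-c|H|+C .
$$
So $|H|$ decreases over a block whenever it exceeds a constant. It changes by a bounded amount within each block, and is therefore bounded. ∎

*The profile.* Choose a smooth $\varphi$ with compact support in $(0,1)$, orthogonal to polynomials of degree at most $4$, and with $\int\varphi^2=\varsigma^2/36$. A multiple of the fifth derivative of a bump function will do. Set
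$$
\delta=C_0T^{-1/3},\qquad f(u)=\delta^{-1/2}\Big[\varphi\Big(\frac u\delta\Big)+\varphi\Big(\frac{1-u}\delta\Big)\Big],\qquad F(t)=\sqrt T\,f(t/T).
$$
Then $|F'|\le C_0^{-3/2}\|\varphi'\|_\infty$, and we fix $C_0$ so that this is at most $\alpha$. Also, $\int|F'|=O(T^{2/3})$ and $\int f^2=\varsigma^2/18$. Lemma S3 and the symmetry of $f$ give
$$
q_0(f)=-\varsigma^2/6,\qquad q_1(f)=0,\qquad q_2(f)=O(\delta).
$$

*The generator.* The law $\rho$ has all moments and infinite support in $(0,\infty)$. Its eight-point Gauss quadrature rule therefore has nodes $y_1,\dots,y_8>0$ and positive weights, and is exact for polynomials of degree at most $15$ [15, Section 3.4].

Apply Lemma S8 to $F$ and keep the events up to time $T-\max_iy_i-1$. Append one last event at $T-y_i$, choosing $i$ according to the quadrature weights. This defines $Q_T$.

The eight embedded paths are uniformly bounded and agree outside a final interval of bounded length. Thus $\mathcal V(Q_T)=O(1)$, and each path satisfies (S7) on $[0,T]$ with a larger constant. In particular, $X_T=y_i$ and $\|Z-f\|_\infty=O(T^{-1/2})$.

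*Non-quadratic words.* Let $|w|\le7$, with $w$ containing $\mathtt x$. We claim that on each of the eight sequences, every centred integral of order $r$ in (S2) is $O(T^{r-1})$. Substitute $Y_b=\mathbf 1_{\{b=1\}}F'+H_b'$, where $H_b$ and $H_b'$ are bounded.

In a term containing some $H_b'$, integrate by parts in that variable with the others fixed. The result is $O(1)$, so the term is $O(T^{r-1})$. The term containing only $F'$ is handled in three cases.

- If $r=1$, it vanishes, since $\deg p\le5$.
- If $r=2$, it equals $T\iint_{u<v}p\,df\,df$, which is $O(T)$ by (S3).
- If $r\ge3$, it is $O\big((\int|F'|)^r\big)=O(T^{2r/3})$, and $2r/3\le r-1$.

This proves the claim, and so
$$
S_w=\frac{T^k}{k!}\,g_0(y_i)+O(T^{k-1}). \tag{S8}
$$
Exactness of the quadrature and Proposition S4(1) give $\mathbb E_{Q_T}S_w-\mu_w=O(T^{k-1})$. By Proposition S4(3), each non-quadratic word contributes $O(T^{-1})$ to the loss.

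*Quadratic words.* By (S3), each of the eight sequences satisfies $q_j(Z)=q_j(f)+O(T^{-1/2})$ for $j=0,1,2$. Now use (S4) and Proposition S4(4). The quadratic word of length $6$ involves only $q_0$ and contributes $O(T^{-1})$. Those of length $7$ involve $q_0,q_1,q_2$ and contribute $O(\delta^2)=O(T^{-2/3})$.

Hence $\mathcal L_6(Q_T)=O(T^{-1})$ and $\mathcal L_7(Q_T)=O(T^{-2/3})$. This completes the proof of Theorem 4. ∎

### B.5 The Critical Batch Size

We have $\mathcal L_M^B(P)=D_M/B$, while every collapsed $Q$ has $\mathcal L_M^B(Q)\ge c\,\omega_M(T)$. This proves the first claim of Corollary 6.

For the second, consider the ratios $\operatorname{Var}_{Q_T}S_w/\sigma_w^2$ for $|w|\le7$.

- If $w$ is quadratic, the numerator is $O(T^{2k-3})$, so the ratio tends to zero.
- If $w$ is not quadratic and $g_0$ is constant, the numerator is $O(T^{2k-2})$ by (S8), so the ratio tends to zero. This case includes $\mathtt{xt}$.
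- If $g_0$ is nonconstant, the quadrature is exact for $g_0^2$. By (S8) and Proposition S4(1), the ratio is at most $1+o(1)$.

For large $T$, it follows that $\mathcal L_M^B(Q_T)\le C\omega_M(T)+(D_M-\frac12)/B$. This is less than $D_M/B$ when $B\le c/\omega_M(T)$. ∎

## C Proof of Theorem 5

Here $P$ is the unit-rate Poisson law. We write $\mu_w(T)$ and $\sigma_w(T)$ to show the horizon.

**Lemma S9 (Form of the Expected Signature).** *For each word $w$, there are polynomials $p_1,p_2$ such that $\mu_w(T)=p_1(T)+e^{-T}p_2(T)$ for all $T>0$.*

*Proof.* Let $n=|w|$. On sequences with $m$ events, $S_w$ is a homogeneous polynomial of degree $n$ in the $m+1$ gaps. Let $a(m)$ be the mean of this polynomial at independent unit exponentials $\xi_1,\dots,\xi_{m+1}$.

Given $m$ events, the gaps under $P$ have the law of $(T\xi_i/\sum_j\xi_j)_i$. These ratios are independent of the sum, whose $n$-th moment is $(m+n)!/m!$. Hence
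$$
\mu_w(T)=e^{-T}\sum_{m\ge0}\frac{T^{m+n}}{(m+n)!}\,a(m).
$$

The $i$-th linear piece of the path has increment $(\xi_i,\xi_i-\xi_{i-1})$, where $\xi_0=0$. Split the iterated integral according to the pieces in which its variables lie. This gives a sum over factorisations of $w$ into $r$ nonempty words and over indices $i_1<\dots<i_r\le m+1$.

For a fixed factorisation, the mean of a term depends only on which successive indices are adjacent and on whether $i_1=1$. For large $m$, the number of index sets with a given pattern is a polynomial in $m$. So $a(m)$ agrees with a polynomial for all but finitely many $m$. The lemma follows because the moments of a Poisson variable with mean $T$ are polynomials in $T$. ∎

*Upper bound.* Fix $w$ with $\sigma_w(T)>0$, and let $n=|w|$. By scaling, the mean of $S_w$ at rate $\lambda$ is $\psi(\lambda)=\lambda^{-n}\mu_w(\lambda T)$. Taylor's formula gives
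$$
|\mathbb E_{Q^\varepsilon}S_w-\mu_w|\le\tfrac12\varepsilon^2\sup_{[3/4,5/4]}|\psi''| .
$$
It suffices to bound this supremum by $C\sigma_w\sqrt T$.

*Case 1: $p_1\ne0$.* Its degree $j$ satisfies $j\le k<n$, by Proposition S4(1). The leading term of $\psi$ is a nonzero multiple of $T^j\lambda^{j-n}$. Hence $|\psi'(1)|\ge cT^j$ and $\sup|\psi''|\le CT^j$. Differentiating the Poisson likelihood gives $\psi'(1)=\operatorname{Cov}_P(S_w,N_T)$, where $N_T$ is the event count. By the Cauchy–Schwarz inequality, $|\psi'(1)|\le\sigma_w\sqrt T$, as required.

*Case 2: $p_1=0$.* Then $\sup|\psi''|\le Ce^{-2T/3}$. Rescale the window to $(0,1)$, which divides $S_w$ by $T^n$. The rescaled law is equivalent to the unit-rate law on $(0,1)$, with density $e^{1-T}T^{N_1}\ge e^{1-T}$. Hence $\sigma_w(1)>0$ and $\sigma_w(T)^2\ge e^{1-T}\sigma_w(1)^2$. The required bound follows.

Summing over words gives $\mathcal L_M(Q^\varepsilon)\le C\varepsilon^4T$.

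*Lower bound.* By scaling and Lemma S1, the variable $A=S_{\mathtt{xt}}$ has mean $m_1T/\lambda+O(1)$ and variance $\varsigma^2T/\lambda^3+O(1)$ at rate $\lambda\in[3/4,5/4]$. The law of total variance and the convexity of $\lambda^{-3}$ give, for $\varepsilon\ge T^{-1/2}$,
$$
\operatorname{Var}_{Q^\varepsilon}A-\operatorname{Var}_PA\ge c\,\varepsilon^2T^2. \tag{S9}
$$
By (S5), $\mathcal L_4(Q^\varepsilon)\ge c\min(\varepsilon^4T,\varepsilon^2T)=c\,\varepsilon^4T$. ∎

## D Limitations

The bounds are asymptotic in $T$ at a fixed degree, and we do not track their constants. They do not show that any model trained in [1] collapses, or that an optimiser would find $Q_T$. We use population means and variances, unmarked sequences, and the fixed-horizon embedding; the variant in [1] that stops at the last event is not covered. Collapse is measured through integrals of the embedded path, so the guarantee at degree $8$ makes no claim about every other notion of diversity. Finally, Theorem 4 excludes heavy-tailed cluster lengths, and Theorem 5 is proved only for Poisson data.
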